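\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Worst-Case Thresholds for Uniqueness and Convergence of Leader-Driven Opinions Under Opinion-Dependent Distrust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the leader-driven Altafini-style model of Shi \emph{et al.}, trust falls and distrust rises with the opinion difference between neighbors. This paper asks how strongly the weights may react before the leader ceases to determine the outcome. Let $L>0$ be the modulus of the leader's opinion. Let $\tau>0$ bound the logarithmic slopes of all trust functions, and let $\varepsilon_i$ bound those of the distrust functions of follower $i$, where $\varepsilon_1\geq\varepsilon_2\geq\cdots$. We consider all networks obeying these bounds, of any size, with edge-dependent weight functions and a spanning tree rooted at the leader. Every such network has a unique equilibrium if and only if $L(\tau+\sum_i\varepsilon_i+\varepsilon_1+\varepsilon_2)\leq1$. For self-confidence levels in $[1/2,1)$, opinions converge on every such network, from all initial states and under all asynchronous schedules, if and only if $L(\tau+2\sum_i\varepsilon_i+2\varepsilon_1)\leq1$. Thus the sensitivity of distrust adds up over the population, while that of trust does not. If all logarithmic slopes are at most $\varepsilon$, then persistent oscillation first becomes possible with $1/(2\varepsilon L)+O(1)$ agents, and multiple equilibria with $1/(\varepsilon L)+O(1)$ agents.
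\end{abstract}

\section{Introduction}\label{sec:1}

Many models of opinion formation descend from the DeGroot model \cite{DeGroot}, in which each agent repeatedly averages the opinions of its neighbors. The Altafini model \cite{Altafini} adds distrust by letting an agent average in the opposite of a distrusted neighbor's opinion. When the weights are fixed, the effect of a leader who reaches every follower is well understood. The opinions converge to values between the leader's opinion and its opposite, and they polarize if the network is structurally balanced \cite{Xia}. The final opinions do not depend on where the followers started.

Shi \emph{et al.} \cite{Shi} let the weights evolve with the opinions. In their model, disagreement weakens trust and strengthens distrust, each edge has its own weight function, and the agents update asynchronously. They proved that polarization persists on structurally balanced networks. For general signed networks, \cite[Theorem 2]{Shi} asserts that the opinions still converge. Its proof writes the opinions, up to a vanishing error, as convex combinations of the leader's opinion and its opposite. However, the coefficients depend on the trajectory, and the existence of their limits is assumed. The argument therefore gives containment in an interval, but neither convergence nor independence of the initial opinions.

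State-dependent weights are known to produce complicated behavior. Directed averaging systems with discontinuous switching can be periodic or chaotic \cite{Chazelle}. Closest to the present setting, Brooks \emph{et al.} \cite{Brooks} studied smooth distance-dependent trust on unsigned undirected graphs with stubborn agents. For each fixed graph, they obtained from the implicit function theorem an unspecified range of weak nonlinearity with a unique, linearly stable steady state. Stability and bifurcation criteria for other nonlinear models have been expressed through effective resistances \cite{Homs} or the spectrum of the network \cite{Bizyaeva}. These conditions depend on the graph, and they do not cover a particular feature of \cite{Shi}: a distrust weight is evaluated at $|x_j-x_i|$, although the edge pulls $x_i$ towards $-x_j$.

This feature suggests the following question. If each person's distrust reacts only slightly to disagreement, does the society behave as it would with fixed weights, or can the slight reactions accumulate? We show that they accumulate, and we determine exactly how much can be tolerated. The contributions are as follows.
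\begin{enumerate}
\item[I)] For any prescribed bounds on the logarithmic slopes of the weight functions, we give a necessary and sufficient condition for all networks obeying the bounds to have a unique equilibrium (Theorem~\ref{thm:1}). Beyond a spanning tree rooted at the leader, it involves neither the topology, nor the magnitudes of the weights, nor the number of agents whose distrust is constant.
\item[II)] For self-confidence levels in $[1/2,1)$, we give the corresponding necessary and sufficient condition for convergence (Theorem~\ref{thm:2}). It is strictly more demanding whenever some distrust is allowed to vary. In particular, the convergence assertion of \cite[Theorem 2]{Shi} needs an additional hypothesis, and we identify the best one of this form. Under a common bound on all slopes, we locate the two critical population sizes to within additive constants (Corollary~\ref{cor:1}).
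\end{enumerate}

Several ingredients are borrowed. We use the lifting of a signed network to an unsigned one \cite{Hendrickx,Xia}, and we compare upper and lower limits in a doubled system, in the spirit of \cite{Enciso}. Our barrier function adapts the Green's function argument behind Lyapunov's inequality \cite[Ch.~XI]{Hartman}. In contrast to Lyapunov-type inequalities on weighted graphs \cite{Jleli}, it lives on the opinion axis, which is why the graph drops out. Creating oscillation by slow negative feedback with gain above one is classical; see \cite{Angeli}. The new steps are a nonlinear comparison principle (Lemma~\ref{lem:comp}) and a chain of agents that attains its constants (Lemma~\ref{lem:inv}).

Section~\ref{sec:2} collects notation and two supporting lemmas, and Section~\ref{sec:3} describes the model. Uniqueness is treated in Section~\ref{sec:4} and convergence in Section~\ref{sec:5}. Section~\ref{sec:6} contains examples, and Section~\ref{sec:7} concludes.

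\section{Preliminaries}\label{sec:2}

\subsection{Notations}

Write $z^+=\max\{z,0\}$, and let $\mathbf 1\{\cdot\}$ be the indicator of a condition. For a concave function $\rho$, the one-sided derivatives are $\rho'_-$ and $\rho'_+$. Its \emph{kink} at $c$ and its secant slopes are
\[
J(c)=\rho'_-(c)-\rho'_+(c),\qquad \rho[c,c']=\frac{\rho(c')-\rho(c)}{c'-c}.
\]
A null set is a set of Lebesgue measure zero.

\subsection{Supporting lemmas}

The first lemma is standard; the argument is the one used in \cite{Lee}.

\begin{lemma}\label{lem:null}
Let $F$ map a cube into itself, and suppose that preimages of null sets are null. Let $x^*$ be an interior fixed point near which $F$ is a $C^1$ diffeomorphism. If $DF(x^*)$ has an eigenvalue of modulus greater than one, then the points whose orbits converge to $x^*$ form a null set.
\end{lemma}

\begin{IEEEproof}
By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward orbits stay in a small neighborhood of $x^*$ lie in a $C^1$ disc $W$ of positive codimension. The set in question is contained in $\bigcup_{t\geq0}F^{-t}(W)$.
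\end{IEEEproof}

The second lemma provides the barrier. Its kinks will absorb the variation of distrust, and its curvature will absorb the variation of trust.

\begin{lemma}\label{lem:barrier}
Let $0<\tau\leq1$. Let finitely many points $k_l\in(-1,1)$ carry masses $\mu_l\geq0$ with $\sum_l\mu_l\leq2(1-\tau)$. There is a continuous, strictly concave function $\rho:[-1,1]\to[0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $J(c)\geq\sum_{l:k_l=c}\mu_l$ for all $c\in(-1,1)$.
\item[(ii)] If $c\in(-1,1)$, $c'\in[-1,1]\setminus\{c\}$ and $-\rho(-c')\leq w\leq\rho(c')$, then
\[
\frac{w-\rho(c)}{|c'-c|}+\tau\big(\rho(c)-w\big)^+\leq
\begin{cases}\rho'_+(c),&c'>c,\\ -\rho'_-(c),&c'<c.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Part I: Construction.} Define
\[
\varphi(c)=\sum_l\frac{\mu_l}{2}\big(1+\min\{c,k_l\}\big)\big(1-\max\{c,k_l\}\big).
\]
This function is concave and piecewise linear, its kinks are the given masses, and $0\leq\varphi(c)\leq(1-\tau)(1-c^2)$. Let $p$ minimize $(1-\varphi(c))/\sqrt{1-c^2}$ on $(-1,1)$, and put
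\[
Q=\frac{1-\varphi(p)}{1-p^2}\geq\tau .
\]
Minimality gives $\varphi'_+(p)\leq pQ\leq\varphi'_-(p)$. Set
\begin{align*}
\psi(c)&=\varphi(c)+\big(1-\varphi(p)\big)\min\Big\{\frac{1+c}{1+p},\frac{1-c}{1-p}\Big\},\\
\rho(c)&=e^{\tau|c-p|}\psi(c).
\end{align*}
Then $\psi$ is concave, $\psi(p)=1$, $\psi'_-(p)\geq Q$ and $\psi'_+(p)\leq-Q$. Hence
\begin{equation}\label{eq:psi}
0\leq\psi(c)\leq1-\tau|c-p|,\qquad \tau(1\pm p)\leq1,
\end{equation}
and so $0\leq\rho\leq1$. Between kinks,
\[
\rho''=\tau e^{\tau|c-p|}(\tau\psi-2|\psi'|)<0.
\]
At $c\neq p$, the kink of $\rho$ is $e^{\tau|c-p|}$ times that of $\varphi$. At $p$, it exceeds that of $\varphi$ by $2Q-2\tau\geq0$. This proves strict concavity and (i).

\emph{Part II: Property (ii).} By reflection we may assume $\delta=c'-c>0$. If $w\geq\rho(c)$, the claim follows from concavity. Otherwise we must show that
\begin{equation}\label{eq:goal}
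(\tau-1/\delta)\big(\rho(c)-w\big)\leq\rho'_+(c).
\end{equation}

Suppose first that $\tau\delta\leq1$. For $c<p$, the left side is nonpositive and the right side is nonnegative. For $c\geq p$, use $w\leq\rho(c')$, $0\leq\psi(c')\leq\psi(c)+\delta\psi'_+(c)$ and $(1-\tau\delta)e^{\tau\delta}\leq1$ to get
\begin{align*}
(1-\tau\delta)\big(w-\rho(c)\big)&\leq e^{\tau(c-p)}\delta\big(\psi'_+(c)+\tau\psi(c)\big)\\
&=\delta\rho'_+(c),
\end{align*}
which is (\ref{eq:goal}).

Suppose now that $\xi=\tau\delta-1>0$, so that $\tau>1/2$. Put $b=\tau(1-c')$, $X=\tau(1+p)$ and $Y=\tau(p-c)$. Since $1+\xi+b=\tau(1-p)+Y$, (\ref{eq:psi}) gives
\[
\xi+b\leq Y\leq X\leq1 .
\]
In particular, $c<p$ and $-c'\leq p$. From (\ref{eq:psi}) and the definition of $\rho$,
\[
\rho'_+(c)\geq\tau Ye^Y,\qquad \rho_0:=\rho(-c')\leq be^X(2+1/X).
\]
The left side of (\ref{eq:goal}) is at most $\tau\xi(1+\rho_0)/(1+\xi)$, and $(1+\xi)Ye^Y\geq(\xi+b)(1+2\xi)$. It therefore suffices to prove
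\[
\xi\rho_0-2\xi^2\leq b(1+2\xi).
\]
As $\rho_0\leq1$, the left side is at most $(\xi-2\xi^2)\rho_0$. This settles the case $\xi\geq1/2$. For $\xi<1/2$, it remains to check that
\[
(\xi-2\xi^2)e^X(2+1/X)\leq1+2\xi,\qquad \xi\leq X\leq1 .
\]
The left side is convex in $X$, so only the endpoints matter. At $X=\xi$, the inequality reduces to $(1-2\xi)e^\xi\leq1$. At $X=1$, it follows from $3e<9$ and $18\xi^2-7\xi+1>0$.
\end{IEEEproof}

\subsection{Signed social network}

Let $\mathscr G$ be a signed digraph without self-loops on the agents $v_1,\ldots,v_n$. We write $a_{ij}=1$ if $v_i$ trusts $v_j$, $a_{ij}=-1$ if $v_i$ distrusts $v_j$, and $a_{ij}=0$ if there is no edge from $v_j$ to $v_i$. Put $\mathscr N_i=\{j:a_{ij}\neq0\}$. The leader $v_n$ has no neighbors, and the other agents are followers. Throughout the paper, $\mathscr G$ contains a spanning tree rooted at the leader.

The \emph{lifted digraph} \cite{Hendrickx,Xia} has the nodes $\alpha=(i,\varsigma)$ with $\varsigma=\pm1$. We write $\bar\alpha=(i,-\varsigma)$. The neighbors of $\alpha$ form the set $\mathscr N_\alpha=\{(j,\varsigma a_{ij}):j\in\mathscr N_i\}$. Every node is reachable from at least one of the two \emph{leader nodes} $(n,\pm1)$.

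\subsection{Asynchronous interaction}

As in \cite{Shi}, a \emph{schedule} assigns to each follower $v_i$ integer update times $0=s^i_0<s^i_1<\cdots$ whose gaps are bounded by some finite $h$. The synchronous schedule is the case $h=1$.

\section{Model formulation}\label{sec:3}

The leader keeps a fixed opinion $x_n$ with $L=|x_n|>0$. At an update time $t$ of follower $v_i$,
\begin{equation}\label{eq:model}
x_i[t+1]=\theta_ix_i[t]+(1-\theta_i)u_i(x[t]),
\end{equation}
and at other times $x_i$ is unchanged. Here $\theta_i\in[0,1)$ is the self-confidence level, and the \emph{target} $u_i$ is given by the Altafini-style rule of \cite{Shi}:
\begin{equation}\label{eq:rule}
u_i(x)=\frac{\sum_{j\in\mathscr N_i}a_{ij}f_{ij}(|x_j-x_i|)x_j}{\sum_{j\in\mathscr N_i}f_{ij}(|x_j-x_i|)} .
\end{equation}

\begin{assumption}\label{as:1}
Each weight function $f_{ij}$ is continuous on $[0,\infty)$ and lies between two positive constants. It is nonincreasing if $a_{ij}=1$ and nondecreasing if $a_{ij}=-1$.
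\end{assumption}

Apart from continuity, these are the assumptions of \cite{Shi}. A \emph{network} is a digraph $\mathscr G$ together with such functions. An \emph{equilibrium} is an opinion vector with the given $x_n$ and with $x_i=u_i(x)$ for all followers. Equilibria do not depend on the $\theta_i$ or on the schedule, and the limit of a convergent trajectory is an equilibrium. Brouwer's theorem on $[-L,L]^{n-1}$ shows that an equilibrium exists.

\begin{definition}\label{def:class}
The \emph{sensitivity} of $f_{ij}$ is the Lipschitz constant of $\log f_{ij}$ on $[0,2L]$. Let $\tau>0$ and $\varepsilon_1\geq\cdots\geq\varepsilon_m\geq0$, and put $\varepsilon_i=0$ for $i>m$. The class $\mathscr C$ consists of all networks, of any size, whose followers can be numbered so that every trust function has sensitivity at most $\tau$ and every distrust function $f_{ij}$ has sensitivity at most $\varepsilon_i$.
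\end{definition}

\begin{remark}
Dividing all opinions by $x_n$ multiplies all sensitivities by $L$. In the lemmas and proofs below, we therefore take $x_n=L=1$.
\end{remark}

For $\alpha=(i,\varsigma)$, put $X_\alpha=\varsigma x_i$ and $\varepsilon_\alpha=\varepsilon_i$. For $\beta=(j,\varsigma a_{ij})\in\mathscr N_\alpha$, define
\[
F_{\alpha\beta}(y,z)=f_{ij}(|y-a_{ij}z|),\quad g_{\alpha\beta}(y,z)=F_{\alpha\beta}(y,z)(z-y).
\]
Then $\varsigma u_i$ is the average of the $X_\beta$ with weights $F_{\alpha\beta}(X_\alpha,X_\beta)$. The equilibrium equations become $\sum_\beta g_{\alpha\beta}(X_\alpha,X_\beta)=0$. Note also that $g_{\bar\alpha\bar\beta}(-y,-z)=-g_{\alpha\beta}(y,z)$.

Part (i) of the next lemma is the containment property obtained in \cite{Shi}. We include its short proof because the other parts use the same argument.

\begin{lemma}\label{lem:limits}
For a trajectory of a network in $\mathscr C$, let $y_\alpha=\limsup_tX_\alpha[t]$.
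\begin{enumerate}
\item[(i)] $|y_\alpha|\leq1$. In particular, all equilibria lie in $[-1,1]^n$.
\item[(ii)] If $y_\alpha=1$, then $X_\alpha[t]\to1$ along every trajectory of the network.
\item[(iii)] If $\alpha=(i,\varsigma)$ is a follower node with $\theta_i\geq1/2$ and $\tau,\varepsilon_i\leq1$, then there are $z_\beta\in[-y_{\bar\beta},y_\beta]$ such that $\sum_{\beta\in\mathscr N_\alpha}g_{\alpha\beta}(y_\alpha,z_\beta)\geq0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The trajectory is bounded because $\|x[t]\|_\infty$ is nonincreasing. Fix a follower node $\alpha=(i,\varsigma)$. Choose update times $t_k\to\infty$ of $v_i$ such that $X_\alpha[t_k+1]\to y_\alpha$ and $x[t_k]$ converges. Let $z_\alpha$ and $z_\beta$ be the limits of $X_\alpha[t_k]$ and $X_\beta[t_k]$, and define
\[
U(y)=\sum_\beta\pi_\beta(y)z_\beta,\qquad
\pi_\beta(y)=\frac{F_{\alpha\beta}(y,z_\beta)}{\sum_\gamma F_{\alpha\gamma}(y,z_\gamma)} .
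\]
Then $z_\alpha\leq y_\alpha$, $z_\beta\in[-y_{\bar\beta},y_\beta]$, and
\begin{equation}\label{eq:lim}
y_\alpha=\theta_iz_\alpha+(1-\theta_i)U(z_\alpha).
\end{equation}
Hence $y_\alpha\leq U(z_\alpha)\leq\sum_\beta\pi_\beta(z_\alpha)y_\beta$, with positive coefficients summing to one. Consequently, the maximum of $y$ over $\alpha$ and its ancestors is attained at a leader node. Thus $y_\alpha\leq1$ and $y_\alpha\geq-y_{\bar\alpha}\geq-1$, which is (i).

If $y_\alpha=1$, then $y=1$ at all ancestors of $\alpha$. So $(n,-1)$ is not an ancestor of $\alpha$, and $(n,1)$ is not an ancestor of $\bar\alpha$. The same maximum principle gives $\limsup X_{\bar\alpha}\leq-1$ along every trajectory. With (i), this proves (ii).

For (iii), $U$ is Lipschitz on $[-1,1]$, and almost everywhere
\[
|U'(y)|\leq\max\{\tau,\varepsilon_i\}\sum_\beta\pi_\beta(y)|z_\beta-U(y)|\leq\max\{\tau,\varepsilon_i\},
\]
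since a distribution on $[-1,1]$ has mean absolute deviation at most one. Therefore $\theta_iy+(1-\theta_i)U(y)$ is nondecreasing. Replacing $z_\alpha$ by $y_\alpha$ in (\ref{eq:lim}) gives $U(y_\alpha)\geq y_\alpha$, as required.
\end{IEEEproof}

\section{Discussion on uniqueness of equilibrium}\label{sec:4}

Both main theorems rest on the two lemmas of this section. The first says that a subsolution can exceed a supersolution only on a set of nodes whose total sensitivity is large.

\begin{lemma}\label{lem:comp}
Consider a network in $\mathscr C$. Let each lifted node carry a pair $P_\alpha=(y_\alpha,y'_\alpha)\in[-1,1]^2$, with $P_{(n,\pm1)}=\pm(1,1)$. Let $S=\{\alpha:y_\alpha>y'_\alpha\}$, and suppose that the following hold.
\begin{enumerate}
\item[(a)] $y_\alpha<1$ and $y'_\alpha>-1$ for all $\alpha\in S$.
\item[(b)] For each $\alpha\in S$, there are $z_\beta,z'_\beta\in[-1,1]$, $\beta\in\mathscr N_\alpha$, such that $-y_{\bar\beta}\leq z_\beta\leq y_\beta$, $y'_\beta\leq z'_\beta\leq-y'_{\bar\beta}$ and
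\[
\sum_\beta g_{\alpha\beta}(y_\alpha,z_\beta)\geq0\geq\sum_\beta g_{\alpha\beta}(y'_\alpha,z'_\beta).
\]
\item[(c)] $\tau+\sum_{\alpha\in S}\varepsilon_\alpha+\varepsilon^*\leq1$, where $\varepsilon^*$ is the largest sum of $\varepsilon_\alpha$ over at most two distinct nodes of $S$.
\end{enumerate}
Then $S$ is empty.
\end{lemma}

\begin{IEEEproof}
Suppose that $S\neq\emptyset$. Describe a pair $(y,y')$ by its center $c=(y+y')/2$ and its half-difference $w=(y-y')/2$. For $P_\alpha$, denote these by $c_\alpha$ and $w_\alpha$.

\emph{Part I: The barrier.} Split $S$ into the nodes with $c_\alpha\geq0$ and those with $c_\alpha<0$. List each part in nondecreasing order of $|c_\alpha|$. Let $\nu_\alpha\in[0,\varepsilon_\alpha]$ be the increase at $\alpha$ of the running maximum of the sensitivities along its list, starting from zero. Place the mass
\[
\mu_\alpha=2\varepsilon_\alpha+2\nu_\alpha\geq4\nu_\alpha
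\]
at $c_\alpha$. By (c), the total mass is at most $2(1-\tau)$. Let $\rho$ be given by Lemma~\ref{lem:barrier}. For $\alpha\in S$, we have
\begin{equation}\label{eq:K1}
J(c_\alpha)\geq2\varepsilon_\alpha .
\end{equation}
Moreover, if $c'<-|c_\alpha|$ and $c''>|c_\alpha|$, then
\begin{equation}\label{eq:K2}
\rho[c',c_\alpha]-\rho[c_\alpha,c'']\geq4\varepsilon_\alpha .
\end{equation}
To see this, assume $c_\alpha\geq0$; the other case is symmetric. By concavity, the left side is at least
\[
\sum_{k\in(c',c_\alpha]}J(k)\frac{k-c'}{c_\alpha-c'} .
\]
The fraction equals one at $k=c_\alpha$ and is at least $1/2$ on $[0,c_\alpha]$. With $\prec$ denoting the order of the list, the sum is therefore at least
\[
\mu_\alpha+\tfrac12\sum_{\gamma\prec\alpha}\mu_\gamma\geq2\varepsilon_\alpha+2\sum_{\gamma\preceq\alpha}\nu_\gamma\geq4\varepsilon_\alpha .
\]

\emph{Part II: A touching node.} Let $M=\max_{\alpha\in S}w_\alpha/\rho(c_\alpha)>0$. Every node $\beta$ satisfies $w_\beta\leq M\rho(c_\beta)$. Among the maximizers, fix a node $\alpha$ at least distance from the leader nodes. Take $z_\beta,z'_\beta$ from (b), and let $\tilde c_\beta,\tilde w_\beta$ be the center and half-difference of $(z_\beta,z'_\beta)$.

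The function $B(c)=\min\{M\rho(c),1-|c|\}$ is concave and lies between $0$ and $1-|c|$, so it is $1$-Lipschitz. We have $w_\beta\leq B(c_\beta)$, and (b) gives $w_\beta-\tilde w_\beta\geq|c_\beta-\tilde c_\beta|$. Hence $\tilde w_\beta\leq B(\tilde c_\beta)$. The same argument applies to $P_{\bar\beta}$ and $(-z_\beta,-z'_\beta)$. Thus
\begin{equation}\label{eq:region}
-M\rho(-\tilde c_\beta)\leq\tilde w_\beta\leq M\rho(\tilde c_\beta).
\end{equation}

By concavity and (a),
\[
-1<-\frac{w_\alpha}{1-c_\alpha}\leq M\rho'_\pm(c_\alpha)\leq\frac{w_\alpha}{1+c_\alpha}<1 .
\]
A pair with $y\geq y_\alpha$ and $y'\leq y'_\alpha$ has $w-w_\alpha\geq|c-c_\alpha|$. Therefore
\begin{equation}\label{eq:corner}
y\geq y_\alpha,\ y'\leq y'_\alpha,\ w\leq M\rho(c)\ \Longrightarrow\ (y,y')=P_\alpha .
\end{equation}
It follows that each neighbor $\beta$ is of one of three kinds:
\begin{itemize}
\item \emph{upper}, if $z_\beta>y_\alpha$ and $z'_\beta>y'_\alpha$;
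\item \emph{lower}, if $z_\beta<y_\alpha$ and $z'_\beta<y'_\alpha$;
\item \emph{inner}, if $z_\beta\leq y_\alpha$ and $z'_\beta\geq y'_\alpha$.
\end{itemize}
Some neighbor $\beta$ is closer to the leader nodes than $\alpha$, and it has $(z_\beta,z'_\beta)\neq P_\alpha$. Otherwise (b) and (\ref{eq:corner}) would give $P_\beta=P_\alpha$, contrary to the choice of $\alpha$.

For upper and lower neighbors, define
\[
R_\beta=g_{\alpha\beta}(y_\alpha,z_\beta)/g_{\alpha\beta}(y'_\alpha,z'_\beta)>0 .
\]
We claim that there are an upper neighbor $\beta$ and a lower neighbor $\gamma$ with $R_\beta\geq R_\gamma$. If not, choose $R>0$ strictly above all upper ratios and strictly below all lower ratios. For every neighbor, $g_{\alpha\beta}(y_\alpha,z_\beta)-Rg_{\alpha\beta}(y'_\alpha,z'_\beta)$ is then nonpositive, and it is negative unless $(z_\beta,z'_\beta)=P_\alpha$. Summing contradicts (b).

For these $\beta$ and $\gamma$, put
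\[
\delta_\beta=\tilde c_\beta-c_\alpha,\quad
\sigma_\beta=\frac{\tilde w_\beta-w_\alpha}{\delta_\beta},\quad
\ell_\beta=\frac12\log\frac{F_{\alpha\beta}(y_\alpha,z_\beta)}{F_{\alpha\beta}(y'_\alpha,z'_\beta)},
\]
and likewise for $\gamma$. Then $\delta_\gamma<0<\delta_\beta$, and
\[
z_\beta-y_\alpha=\delta_\beta(1+\sigma_\beta),\qquad z'_\beta-y'_\alpha=\delta_\beta(1-\sigma_\beta).
\]
Hence $|\sigma_\beta|<1$ and $\frac12\log R_\beta=\artanh\sigma_\beta+\ell_\beta$, and the same holds for $\gamma$. Strict concavity and (\ref{eq:region}) give
\[
\sigma_\gamma\geq M\rho[\tilde c_\gamma,c_\alpha]>M\rho[c_\alpha,\tilde c_\beta]\geq\sigma_\beta .
\]
Since $\artanh\sigma-\sigma$ is strictly increasing, $R_\beta\geq R_\gamma$ implies
\begin{equation}\label{eq:key}
\sigma_\beta+\ell_\beta>\sigma_\gamma+\ell_\gamma .
\end{equation}

\emph{Part III: The contradiction.} If the upper edge is a trust edge, its weight is evaluated at the distances $\delta_\beta(1\pm\sigma_\beta)$. Monotonicity and the sensitivity bound give $\ell_\beta\leq\tau(w_\alpha-\tilde w_\beta)^+$. Similarly, a lower trust edge has $\ell_\gamma\geq-\tau(w_\alpha-\tilde w_\gamma)^+$. By (\ref{eq:region}) and Lemma~\ref{lem:barrier}(ii), trust edges satisfy, respectively,
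\begin{equation}\label{eq:trust}
\sigma_\beta+\ell_\beta\leq M\rho'_+(c_\alpha),\qquad
\sigma_\gamma+\ell_\gamma\geq M\rho'_-(c_\alpha).
\end{equation}

If the upper edge is a distrust edge, the distances are $|C\pm E|$, where $C=c_\alpha+\tilde c_\beta$ and $E=w_\alpha+\tilde w_\beta\leq2M$. So $|\ell_\beta|\leq\varepsilon_\alpha|E|$. When $E\geq0$, monotonicity gives $\ell_\beta\leq0$ unless $C>0$. When $E<0$, we use $\delta_\beta\leq2$ and the consequence $\varepsilon_\alpha\leq1/2$ of (c) to get
\[
\sigma_\beta+\ell_\beta\leq\frac{E-2w_\alpha}{\delta_\beta}+\varepsilon_\alpha|E|\leq-\frac{w_\alpha}{\delta_\beta}\leq M\rho[c_\alpha,\tilde c_\beta].
\]
The lower edge is treated in the same way. Thus distrust edges satisfy, respectively,
\begin{equation}\label{eq:distrust}
\begin{aligned}
\sigma_\beta+\ell_\beta&\leq M\rho[c_\alpha,\tilde c_\beta]+2M\varepsilon_\alpha\mathbf 1\{\tilde c_\beta>-c_\alpha\},\\
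\sigma_\gamma+\ell_\gamma&\geq M\rho[\tilde c_\gamma,c_\alpha]-2M\varepsilon_\alpha\mathbf 1\{\tilde c_\gamma<-c_\alpha\}.
\end{aligned}
\end{equation}

Insert the applicable bounds from (\ref{eq:trust}) and (\ref{eq:distrust}) into (\ref{eq:key}). If at most one indicator is present and equal to one, we obtain $J(c_\alpha)<2\varepsilon_\alpha$, contrary to (\ref{eq:K1}). Otherwise both edges are distrust edges, $\tilde c_\gamma<-|c_\alpha|$ and $\tilde c_\beta>|c_\alpha|$, and (\ref{eq:key}) contradicts (\ref{eq:K2}).
\end{IEEEproof}

We next build the extremal networks. Given $\eta_1,\ldots,\eta_q\geq0$ with $q\geq1$, and a small $r>0$, an \emph{inverter} consists of followers $0,1,\ldots,q+1$. We use the coordinates $y_j=(-1)^{q+1-j}x_j$. Its weight functions are given below for $0\leq d\leq2$ and are constant for $d\geq2$.
\begin{itemize}
\item Agent $q+1$ trusts the leader with weight $\kappa_{q+1}e^{-\tau d}$.
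\item For $1\leq j\leq q$, agent $j$ distrusts agent $j+1$ with weight $\kappa_je^{\eta_jd}$.
\item Agent $1$ distrusts agent $0$ with weight $e^{\eta_1d}$. For $2\leq j\leq q+1$, agent $j$ distrusts agent $j-1$ with weight $1$.
\item Agent $0$ listens to the leader with constant weight $r^2$ and to an input agent with constant weight $1-r^2$. The signs are chosen so that the target of $y_0$ is $-(1-r^2)s-r^2$. Here the \emph{input} $s$ is the opinion of the input agent, in that agent's coordinate.
\end{itemize}
The \emph{output} is $y_1$. The distrust functions of agent $j$ have sensitivity at most $\eta_j$ for $1\leq j\leq q$, and those of agents $0$ and $q+1$ are constant.

\begin{lemma}\label{lem:inv}
Let $\Theta=\tau+2\eta_1+2\sum_{j=1}^q\eta_j$. For all small $r>0$, the constants $\kappa_j>0$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] For each fixed input $s\in[-1,1]$, the inverter has exactly one equilibrium $y(s)$ in $[-1,1]^{q+2}$. The output $A(s)=y_1(s)$ is continuous and strictly decreasing, and $A(r)=r$.
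\item[(ii)] The point $y(r)$ is interior, the targets are smooth near it, and $1$ is not an eigenvalue of their Jacobian with respect to $y$ at this point.
\item[(iii)] The derivatives $\xi_j=dy_j/ds$ at $s=r$ equal $-1+O(r)$, and
\begin{equation}\label{eq:gain}
A'(r)=-1-2(\Theta-1)r+O(r^2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Adjacent agents have opinion difference $|y_j+y_{j+1}|$, and their edges pull $y_j$ and $y_{j+1}$ towards each other. Solving the balance equations of agents $q+1,q,\ldots,1$ in turn gives the equivalent system
\begin{equation}\label{eq:gaps}
\begin{aligned}
y_0&=-(1-r^2)s-r^2,\\
y_{j+1}-y_j&=W_jE_j(y),\qquad 0\leq j\leq q,
\end{aligned}
\end{equation}
where $W_j=\kappa_{j+1}\cdots\kappa_{q+1}$ and
\begin{align*}
E_j(y)={}&(1-y_{q+1})\exp\Big(-\tau(1-y_{q+1})\\
&+\sum_{i=j+1}^q\eta_i|y_i+y_{i+1}|-\mathbf 1\{j=0\}\eta_1|y_0+y_1|\Big).
\end{align*}
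Choose the $W_j>0$, and hence the $\kappa_j$, so that for $s=r$ a solution is
\[
y^*_0=-r-r^2(1-r),\qquad y^*_j=r+(j-1)r^2\quad(j\geq1).
\]
Since $E_j(y^*)\to e^{-\tau}$ as $r\to0$, every $W_j$ is $O(r)$.

Rewrite (\ref{eq:gaps}) as
\begin{equation}\label{eq:fix}
y_j=-(1-r^2)s-r^2+\sum_{i<j}W_iE_i(y).
\end{equation}
On the cube, the right side has Lipschitz constant $O(r)$ in $y$. An equilibrium exists by Brouwer's theorem applied to the targets. It is therefore unique, and $A(s)+s$ has Lipschitz constant $O(r)$. This proves (i).

We have $y^*_0+y^*_1<0$ and $y^*_j+y^*_{j+1}>0$ for $j\geq1$, so all functions involved are smooth near $y^*$. The residual of (\ref{eq:fix}) has Jacobian $I-O(r)$. It arises from the residual of the original equilibrium equations by invertible row operations that depend smoothly on $y$. Hence the latter also has an invertible Jacobian at $y^*$, which proves (ii).

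Differentiating (\ref{eq:fix}) gives $\xi_j=-1+O(r)$. At $s=r$, therefore,
\begin{align*}
\frac{d\log E_0}{ds}={}&\Big(\tau-\frac1{1-y^*_{q+1}}\Big)\xi_{q+1}+\sum_{i=1}^q\eta_i(\xi_i+\xi_{i+1})\\
&+\eta_1(\xi_0+\xi_1)=-(\Theta-1)+O(r).
\end{align*}
Finally, $\xi_1=-(1-r^2)+(y^*_1-y^*_0)\,d\log E_0/ds$ and $y^*_1-y^*_0=2r+O(r^2)$. This gives (\ref{eq:gain}).
\end{IEEEproof}

We can now state the exact condition for uniqueness.

\begin{theorem}\label{thm:1}
Consider model (\ref{eq:model}) with rule (\ref{eq:rule}). Every network in the class $\mathscr C$ of Definition~\ref{def:class} has exactly one equilibrium if and only if
\begin{equation}\label{eq:U}
L\Big(\tau+\sum_i\varepsilon_i+\varepsilon_1+\varepsilon_2\Big)\leq1 .
\end{equation}
If (\ref{eq:U}) fails, then some network in $\mathscr C$ with $\max\{m,2\}+5$ agents has at least three equilibria.
\end{theorem}

\begin{IEEEproof}
\emph{Part I: Sufficiency.} Let $x$ and $x'$ be equilibria, and put $P_{(i,\varsigma)}=(\varsigma x_i,\varsigma x'_i)$. Apply Lemma~\ref{lem:limits}(i)--(ii) to the two constant trajectories. It shows that the pairs lie in $[-1,1]^2$ and satisfy condition (a) of Lemma~\ref{lem:comp}. Condition (b) holds with $(z_\beta,z'_\beta)=P_\beta$. At most one of the two copies of each follower belongs to $S$, so (\ref{eq:U}) implies (c). Hence $S=\emptyset$, which means that $x=x'$.

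\emph{Part II: Necessity.} Appending a zero if needed, assume $m\geq2$. Take two inverters with the same $r$ and with the lists $(\varepsilon_1,\varepsilon_3,\ldots,\varepsilon_m)$ and $(\varepsilon_2)$. Let the output of each be the input of the other. Together with the leader, they form a network in $\mathscr C$ with $m+5$ agents. Its equilibria correspond to the fixed points of $A_2\circ A_1:[-1,1]\to[-1,1]$. If (\ref{eq:U}) fails, then
\[
\Theta_1+\Theta_2=2\Big(\tau+\sum_i\varepsilon_i+\varepsilon_1+\varepsilon_2\Big)>2 .
\]
By (\ref{eq:gain}), the derivative at the fixed point $r$ is
\[
1+2(\Theta_1+\Theta_2-2)r+O(r^2)>1
\]
for small $r$. The intermediate value theorem gives another fixed point on each side of $r$.
\end{IEEEproof}

\section{Discussion on opinion convergence}\label{sec:5}

One equilibrium can exceed another at only one of the two copies of an agent. For an oscillating agent, in contrast, the upper limit exceeds the lower limit at both copies. Each sensitivity is then counted twice, and the next theorem shows that this loss cannot be avoided.

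\begin{theorem}\label{thm:2}
Consider model (\ref{eq:model}) with rule (\ref{eq:rule}). The opinions converge for every network in $\mathscr C$, all $\theta_i\in[1/2,1)$, all schedules and all initial opinions of the followers if and only if
\begin{equation}\label{eq:C}
L\Big(\tau+2\sum_i\varepsilon_i+2\varepsilon_1\Big)\leq1 .
\end{equation}
In that case, the limit is the unique equilibrium of the network.

If (\ref{eq:C}) fails, then some network in $\mathscr C$ has exactly one equilibrium and the following property. Under the synchronous schedule, with any common self-confidence level $\theta\in(0,1)$ outside a countable set, almost every initial vector in $[-L,L]^{n-1}$ gives a trajectory that does not converge.
\end{theorem}

\begin{IEEEproof}
\emph{Part I: Sufficiency.} Put $y_\alpha=\limsup X_\alpha[t]$ and $y'_\alpha=\liminf X_\alpha[t]=-y_{\bar\alpha}$. By Lemma~\ref{lem:limits}(i)--(ii), these pairs lie in $[-1,1]^2$ and satisfy condition (a) of Lemma~\ref{lem:comp}. Lemma~\ref{lem:limits}(iii) at $\alpha$ supplies the $z_\beta$ in (b). The same statement at $\bar\alpha$ supplies the $z'_\beta$ after a change of sign. Since each follower has two copies, (\ref{eq:C}) implies (c). Thus $S=\emptyset$, and the trajectory converges. The equilibrium is unique because (\ref{eq:C}) implies (\ref{eq:U}).

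\emph{Part II: Necessity.} Take the inverter with the list $(\varepsilon_1,\ldots,\varepsilon_m)$. If (\ref{eq:C}) fails, then $\Theta>1$, so we can fix $r$ with $K=-A'(r)>1$. Add a line of $k$ relay agents, each with one neighbor and a constant weight. The first relay has target $y_1$, each further relay trusts its predecessor, and the last relay is the input agent. This network belongs to $\mathscr C$. Its equilibria correspond to the solutions of $A(s)=s$, so it has exactly one equilibrium $x^*$.

Let $G$ and $\mathbf b$ be the derivatives of the inverter's targets at $x^*$ with respect to $y$ and $s$. Let $H(\lambda)$ be the $y_1$-component of $(\lambda I-G)^{-1}\mathbf b$. By Lemma~\ref{lem:inv}(ii), $H$ is analytic near $1$, and $H(1)=-K$. Every solution of
\[
\lambda^k=H(\lambda)
\]
near $1$ is an eigenvalue of the Jacobian $Du(x^*)$ of all followers' targets. Indeed, an eigenvector has the entries $(\lambda I-G)^{-1}\mathbf b$ on the inverter and $\lambda^{k-l}$ on the $l$th relay.

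As $k\to\infty$, we have, locally uniformly in $\zeta\in\mathbb C$,
\[
(1+\zeta/k)^k-H(1+\zeta/k)\longrightarrow e^\zeta+K .
\]
The limit vanishes at $\zeta=\log K+\mathrm i\pi$. By Hurwitz's theorem, for large $k$ there is an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$. Fix such a $k$. For every $\theta\in(0,1)$, the synchronous map $\Phi_\theta(x)=\theta x+(1-\theta)u(x)$ then has at $x^*$ the eigenvalue $\theta+(1-\theta)\lambda$, of modulus greater than one.

On the open cube, $u$ is smooth off finitely many hyperplanes. At each smooth point $x$, $\det D\Phi_\theta(x)$ is a polynomial in $\theta$ of degree at most $n-1$ that equals one at $\theta=1$. So $x$ belongs to at most $n-1$ of the sets $Z_\theta=\{\det D\Phi_\theta=0\}$. It follows that, for all but countably many $\theta$, the set $Z_\theta$ is null and does not contain $x^*$. For these $\theta$, the map $\Phi_\theta$ is a local diffeomorphism almost everywhere, so preimages of null sets are null. Since $x^*$ is the only possible limit, Lemma~\ref{lem:null} completes the proof.
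\end{IEEEproof}

\begin{remark}
The bound $\theta_i\geq1/2$ is used only in Lemma~\ref{lem:limits}(iii). Its proof shows that $\theta_i/(1-\theta_i)\geq L\max\{\tau,\varepsilon_i\}$ is enough. The sufficiency part does not use $h$ either; each follower only has to update infinitely often.
\end{remark}

Asynchronous updating can take the place of the relays. This gives the critical population sizes under a common bound on all sensitivities.

\begin{corollary}\label{cor:1}
Consider the networks with $n$ agents in which every weight function has sensitivity at most $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $(n+2)\varepsilon L\leq1$, each has a unique equilibrium. If $n\geq7$ and $(n-2)\varepsilon L>1$, one of them has at least three.
\item[(ii)] If $(2n+1)\varepsilon L\leq1$, the opinions converge on each of them, for all $\theta_i\in[1/2,1)$, all schedules and all initial opinions. If $n\geq4$ and $(2n-3)\varepsilon L>1$, then for one of them, some common $\theta\in[1/2,1)$ and some schedule, almost every initial vector in $[-L,L]^{n-1}$ gives a trajectory that does not converge.
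\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $\tau=\varepsilon_1=\cdots=\varepsilon_m=\varepsilon$. The two positive statements are Theorems~\ref{thm:1} and \ref{thm:2} with $m=n-1$. The negative statement in (i) is Theorem~\ref{thm:1} with $m=n-5$.

For the last statement, take an inverter with $q=n-3$ and all $\eta_j=\varepsilon$, and use its output as its own input. Here $\Theta=(2n-3)\varepsilon>1$, so $K=-A'(r)>1$ for small $r$. The only equilibrium is $y^*$.

Let $C$ be the Jacobian at $y^*$ of the targets of agents $1,\ldots,q+1$ with respect to $y_1,\ldots,y_{q+1}$. All gaps $y^*_{j+1}-y^*_j$ are $O(r)$. Hence the derivative of each of these targets with respect to an adjacent coordinate is the normalized edge weight times $1+O(r)$, and is positive for small $r$. By Lemma~\ref{lem:inv}(iii), the vector $\mathbf v=-(\xi_1,\ldots,\xi_{q+1})^T$ is positive. Differentiating the equilibrium equations shows that $\mathbf v-C\mathbf v$ is a positive multiple of the first unit vector.

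For $\theta$ close to one, $P=\theta I+(1-\theta)C$ is nonnegative and irreducible. Since $P\mathbf v\leq\mathbf v$ and $P\mathbf v\neq\mathbf v$, its spectral radius is less than one. For $\theta$ close to one, moreover, every update step differs from the identity by a map with Lipschitz constant less than one on the cube. Each step is therefore bi-Lipschitz, and is a local diffeomorphism at $y^*$.

After the common update at time zero, alternate $T$ steps in which only agents $1,\ldots,q+1$ update with $T$ steps in which only agent $0$ updates. Linearize at $y^*$ and let $T\to\infty$. The first phase turns a perturbation $\Delta$ of $y_0$ into the perturbation $\Delta\mathbf v/(1-r^2)$ of the other coordinates, erasing their previous perturbations. The second phase then replaces $\Delta$ by $-K\Delta$. Thus the Jacobian of the period map tends to a matrix with eigenvalue $-K<-1$. For large $T$, Lemma~\ref{lem:null} applies to the period map and gives the claim.
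\end{IEEEproof}

\section{Examples}\label{sec:6}

\subsection{One agent with sensitive distrust}

Let $v_4$ be the leader, with $x_4=1$, and let $0<\eta<1$. Agents $v_2$ and $v_3$ distrust $v_1$ with constant weight $1-\eta$. Agent $v_2$ distrusts the leader and $v_3$ trusts the leader, both with constant weight $\eta$. Agent $v_1$ distrusts $v_2$ and $v_3$ with weight $e^{\varepsilon\min\{d,2\}}$. At an equilibrium,
\begin{gather*}
x_2=-(1-\eta)x_1-\eta,\qquad x_3=-(1-\eta)x_1+\eta,\\
\artanh x_1=\varepsilon\sgn(x_1)\min\{(2-\eta)|x_1|,\eta\}.
\end{gather*}
There are three equilibria exactly when $\varepsilon(2-\eta)>1$. As $\eta\to0$, this matches the threshold $\varepsilon=1/2$ given by (\ref{eq:U}) for $m=1$ and $\tau\to0$.

\subsection{Nearly constant weights}

Let $\varepsilon L=0.01$, so that no weight changes by more than a factor $e^{0.02}$ over the range $[0,2L]$. By Corollary~\ref{cor:1}, all societies of at most $49$ agents with $\theta_i\geq1/2$ converge, while a society of $52$ agents can oscillate forever. The equilibrium remains unique up to $98$ agents, and a society of $103$ agents can have three or more.

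\subsection{The twelve jurors}

The jury example in \cite{Shi} uses the trust function $1-0.1d$ and the distrust function $0.06+0.02d$. For $L\leq1$, their sensitivities are at most $1/8$ and $1/3$. With eleven followers and $\theta_i\geq1/2$, condition (\ref{eq:C}) guarantees convergence on every signed digraph rooted at the leader as soon as $L\leq8/65$. At the value $L=1$ used in \cite{Shi}, the condition fails. This says nothing about that particular jury, because necessity in Theorem~\ref{thm:2} concerns the whole class $\mathscr C$.

\section{Conclusion}\label{sec:7}

For the Altafini-style rule of \cite{Shi}, we have determined exactly which sensitivity bounds force a unique equilibrium and, for self-confidence levels of at least $1/2$, which force convergence. Trust enters both conditions through a single bound, whereas distrust enters through a sum over the followers. The extremal networks use edge-dependent weight functions with possibly large ratios, and we give no lower bound on the amplitude of their oscillations. We have not determined the exact thresholds when all edges share one trust function and one distrust function, or when the self-confidence levels are very small.

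\end{document}
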